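\documentclass[aps,prx,onecolumn,amssymb]{revtex4-2}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Rigidity of total destructive information interference in additive networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent A shared environment can cancel the dependencies created by interactions and leave coupled particles exactly independent at equal times. This total destructive information interference is understood for linear forces, and simulations have suggested that it persists for nonlinear ones. We study it for $N\ge3$ Brownian particles, all driven by one scalar bath, under confining forces that are sums of arbitrary Lipschitz functions of single coordinates. For an active Ornstein--Uhlenbeck bath we find every network in which it occurs. Each particle is either Gaussian and acts linearly, or is exactly shielded from the bath by a stationary current. With harmonic traps, all interactions must therefore be linear. Bounded baths with exponential memory, such as run-and-tumble and active Brownian forcing, never produce the cancellation. For $N\ge5$, no stationary sub-Gaussian bath can mask an added finite-range pair potential. For two harmonically trapped particles in an Ornstein--Uhlenbeck bath, we prove that independence forces linearity when the system is mirror-symmetric or hierarchical, and is impossible when the couplings are bounded. In particular, the minima of mutual information reported for $\tanh$ couplings are not zeros.
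\end{abstract}

\maketitle

\section{Introduction}
\noindent Genes in one cell, neurons with a common input, and colloids in a bacterial suspension fluctuate together for two reasons. They act on one another, and they are exposed to the same surroundings \cite{swain,hilfinger,wu}. The two effects need not add up. In cortical circuits, inhibitory feedback removes most of the correlation caused by shared input \cite{renart,tetzlaff}. If such a cancellation is exact, snapshots of the system look like snapshots of isolated units. Causal inference usually excludes this possibility by an assumption known as faithfulness \cite{spirtes}.

Information theory gives a quantitative language for this competition \cite{nb21,nb22}. Nicoletti and Busiello \cite{nb24} split the mutual information of two particles in an active bath into an internal, an environmental, and an interference term. For linear forces they found a curve of parameters on which the interference is totally destructive, so that the particles are independent. For $\tanh$ couplings their simulations showed a similar band in a symmetric model, and none in a hierarchical one. Later work treated linearized systems with correlated noise and switching environments \cite{marchetti}. Which nonlinear interactions can be erased by an environment has remained open. The difficulty is that the steady state has no closed form, and that independence constrains only its marginal over the hidden bath.

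Related results do not settle the question. Boege \emph{et al.}\ \cite{boege} characterized the independences that hold for \emph{all} stationary diffusions on a given graph, which leaves out those produced by cancellation. For Brownian motion with reflecting or soft walls, product-form steady states follow from a skew-symmetry condition \cite{harrison,oconnell}, but there the noise is white and nothing is hidden. Antisymmetric drifts that preserve a given density are also classical \cite{hwang}, and they obstruct the identification of forces from a product density \cite{schwank}.

In this work, we solve the problem for three or more particles in an Ornstein--Uhlenbeck bath, with confining forces that are sums of Lipschitz functions of single coordinates. The traps and couplings may be heterogeneous, nonreciprocal, and nonsmooth. No parameter is assumed to be small or generic. We first find the form that independence imposes on the forces in any sub-Gaussian bath (Theorem~\ref{thm:any}). We then show that bounded baths with exponential memory never achieve it (Theorem~\ref{thm:bounded}). Our main result, Theorem~\ref{thm:main}, lists all solutions in the Ornstein--Uhlenbeck bath. Besides the linear ones there is exactly one further family, in which particles in nonlinear traps carry no information about the bath that drives them. Finally, we decide the question for the two-particle models of Ref.~\cite{nb24} (Theorem~\ref{thm:two}).

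Our proofs probe the steady state along the directions on which the bath does not act. This gives functional equations of the type used in the Darmois--Skitovich and Kagan--Linnik--Rao characterizations of the Gaussian \cite{klr}, and we borrow that technique. The equations determine the conditional cumulants of the bath one at a time, and the first few already overdetermine the forces.

\section{Information in a network of particles with a shared environment}
\noindent We study $N\ge2$ overdamped particles driven by the same bath $\eta$,
\begin{equation}
\label{eq:model}
\dot x_i=F_i(x)+\gamma_i\eta(t)+\sqrt{2D_i}\,\xi_i(t),\qquad F_i(x)=\sum_{j=1}^N f_{ij}(x_j).
\end{equation}
The $\xi_i$ are independent white noises, $D=\mathrm{diag}(D_i)$ is positive, and every $\gamma_i$ is nonzero. The function $f_{jj}$ is the trap of particle $j$, and $f_{ij}$ is its action on particle $i$. We call a sum of functions of single coordinates \emph{additive}. Throughout, the $f_{ij}$ are Lipschitz and the force is confining:
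\begin{equation}
\label{eq:conf}
x\cdot GF(x)\le C-c|x|^2
\end{equation}
for some symmetric positive definite $G$ and some $c,C>0$. These assumptions cover the forces of Ref.~\cite{nb24} and standard rate networks.

Let $\rho$ be the stationary density of $x$, and let $p_j$ be its marginals. The information shared by the particles is
\begin{equation}
I=\int dx\,\rho(x)\log\frac{\rho(x)}{\prod_jp_j(x_j)}.
\end{equation}
Following Refs.~\cite{nb22,nb24}, write $I=I^{\rm int}+I^{\rm env}+\Xi$, where $I^{\rm int}$ is computed without the bath and $I^{\rm env}$ without the couplings. The interference $\Xi$ is totally destructive when $I=0$, that is, when $\rho=\prod_jp_j$. We then say that the network is \emph{masked}.

\subsection{Baths and steady states}
\noindent The bath is always a measurable stationary process, independent of $\xi$, with mean zero and variance $\sigma^2>0$. It is also sub-Gaussian, meaning that $\av{e^{\epsilon\eta^2}}<\infty$ for some $\epsilon>0$. A steady state is a solution of Eq.~\eqref{eq:model} that is stationary jointly with $\eta$ and $\xi$, and such that the future of $\xi$ is independent of $\eta$ and the past of $x$ taken together.

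The bath has \emph{exponential memory} if, for $t>0$, the mean of $\eta(t)$ given the history of bath and particles up to time $0$ is $e^{-\beta t}\eta(0)$, with $\beta>0$. Examples are telegraph noise and one component of a run-and-tumble or active Brownian propulsion. Another is the Ornstein--Uhlenbeck (OU) bath of Ref.~\cite{nb24},
\begin{equation}
\dot\eta=-\beta\eta+\sqrt{2\beta\sigma^2}\,\xi_0 .
\end{equation}
In the OU case $(x,\eta)$ is a nondegenerate diffusion with Lyapunov function $x\cdot Gx+A\eta^2$, for large $A$. Its stationary density $P$ is the unique probability solution of the stationary Fokker--Planck equation \cite{bkrs}.

We will use the tilted averages $\av{Y}_\lambda=\av{Ye^{\lambda\cdot x}}/\av{e^{\lambda\cdot x}}$, with $\lambda\in\mathbb R^N$.

\begin{lemma}
\label{lem:reg}
(a) The density $\rho$ exists and is positive almost everywhere, and $|x|$ is sub-Gaussian.

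(b) If $Y$ is sub-Gaussian, then $|\av{Y}_\lambda|\le C(1+|\lambda|)$.

(c) In the OU bath, $P$ is positive and $C^1$, and $|\nabla\log P|\le C(1+|x|+|\eta|)$. The cumulants $\kappa_n(x)$ of $\eta$ given $x$ are $C^1$, and both $\kappa_n$ and $\nabla\kappa_n$ grow at most polynomially.
\end{lemma}

\begin{proof}
(a) The first claim follows from Girsanov's theorem, conditionally on $\eta$ and on the initial position. Let $U$ be the stationary solution of $\dot U=-U+\sqrt{2D}\,\xi$, and put $r=[1+(x-U)\cdot G(x-U)]^{1/2}$. By Eq.~\eqref{eq:conf}, $\dot r\le-c'r+C(1+|U|+|\eta|)$ with $c'>0$. Stationarity then bounds $r(0)$ by a constant times an exponentially weighted average of $1+|U|+|\eta|$ over the past. This average is sub-Gaussian by Jensen's inequality.

(b) The Jensen and Cauchy--Schwarz inequalities give
\[
e^{\epsilon\av{Y}_\lambda^2/2}\le\av{e^{\epsilon Y^2}}^{1/2}\av{e^{2\lambda\cdot x}}^{1/2}/\av{e^{\lambda\cdot x}}\le Ce^{C|\lambda|^2}.
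\]

(c) Write $X=(x,\eta)$, and rescale the ball of radius $(1+|X|)^{-1}$ about $X$ to unit size. The Fokker--Planck equation then has uniformly bounded coefficients. The Harnack inequality and the interior $W^{2,q}$ estimate \cite{gt} give positivity, $C^1$ regularity, and the gradient bound. Together with (a), they give $C^{-1}e^{-C|X|^2}\le P\le Ce^{-|X|^2/C}$. Hence $\av{|\eta|^n\,|\,x}\le C_n(1+|x|)^n$. The same kind of bound holds for $\nabla\av{\eta^n|x}$, which is the conditional covariance of $\eta^n$ and $\nabla_x\log P$.
\end{proof}

Let $\mathcal L=\sum_i[D_i\partial_i^2+(F_i+\gamma_i\eta)\partial_i]$. For $\chi(x)$ a polynomial or an exponential,
\begin{equation}
\label{eq:stat}
\av{\mathcal L\chi}=0,\qquad\text{and, with exponential memory,}\qquad\av{\eta\,\mathcal L\chi}=\beta\av{\eta\chi}.
\end{equation}
The first identity is It\^o's formula. For the second, multiply It\^o's formula for $\chi(x(t))-\chi(x(0))$ by $\eta(t)$ and average.

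\subsection{Directions that do not feel the bath}
\noindent Let $\Gamma=\mathrm{diag}(\gamma_i)$. The change of variables $x\to\Gamma^{-1}(x-\av{x})$ preserves our assumptions. In the proofs we therefore take $\gamma=\one=(1,\dots,1)$ and $\av{x}=0$. Since $\av{F_i}=0$, we may also redistribute constants so that every $f_{ij}(x_j)$ has mean zero.

Put $\Lambda=\sum_i\lambda_i$. When $\Lambda=0$, the bath drops out of $\mathcal Le^{\lambda\cdot x}$. The next lemma solves the functional equations that arise on this hyperplane.

\begin{lemma}
\label{lem:fe}
Let $N\ge3$, and let $H(\lambda)$ vanish on $\Lambda=0$. All functions are assumed smooth.

(a) If $H$ is additive, it is a constant multiple of $\Lambda$.

(b) If $H=\sum_j[T_j(\lambda_j)+\sum_{i\ne j}\lambda_iT_{ij}(\lambda_j)]$, then $T_j(t)-tT_{ij}(t)$ and $T_{lj}(t)-T_{ij}(t)$ are polynomials for all distinct $i,j,l$.

(c) If $N\ge5$ and $H$ is a sum of functions of two variables, then $H$ is $\Lambda$ times an additive function.
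\end{lemma}

\begin{proof}
(a) On the hyperplane $\partial_iH=\partial_jH$, and $\lambda_i,\lambda_j$ vary freely there. So all these derivatives equal one constant.

(b) Put $\lambda_j=t$, $\lambda_l=u$, $\lambda_i=-t-u$, and set the other variables to zero. The operator $\partial_t^2(\partial_t-\partial_u)^2$ annihilates every bracket except the $j$th. That bracket equals $A(t)+uB(t)$, with $A=T_j-tT_{ij}$ and $B=T_{lj}-T_{ij}$. Thus $A^{(4)}-2B^{(3)}+uB^{(4)}=0$ for all $t,u$, and both functions are polynomials.

(c) For $i\ne j$, the derivative $H_{ij}=\partial_i\partial_jH$ depends only on $\lambda_i,\lambda_j$. For distinct $i,j,k,l$, applying $(\partial_i-\partial_j)(\partial_k-\partial_l)$ gives $H_{ik}-H_{jk}=H_{il}-H_{jl}$. This holds everywhere, because a fifth variable absorbs the constraint. Hence $(H_{ij}+H_{ik}-H_{jk})/2$ does not depend on the choice of $j,k$, and so is a function $A_i'(\lambda_i)$. Then $H_{ij}=A_i'+A_j'$, and (a) applies to $H-\Lambda\sum_iA_i$.
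\end{proof}

In a masked network every tilted law is again a product. The tilted average of a function $\phi(x_j)$ then depends only on $t=\lambda_j$, and we write it as $\av{\phi}_t$. By uniqueness of the Laplace transform, tilted averages determine a function of $x$ almost everywhere.

\section{Total destructive interference in a general environment}
\noindent We begin with the constraints that hold whatever the dynamics of the bath. Define
\[
m(x)=\av{\eta|x},\qquad m_j(x_j)=\av{\eta|x_j},\qquad s_j=p_j'/p_j,
\]
and let $s=(s_1,\dots,s_N)$.

\begin{theorem}
\label{thm:any}
(a) In a masked network with $N\ge3$, the $p_j$ are absolutely continuous, $m=\sum_jm_j$, and
\begin{equation}
\label{eq:force}
F=Ms-\gamma\,m,\qquad M=D+\omega,
\end{equation}
for a constant antisymmetric matrix $\omega$.

(b) Let $N\ge5$, and add to $F$ the forces of pair potentials $W_{ij}(x_i-x_j)$, with each $W_{ij}'$ Lipschitz and compactly supported. If the resulting system is masked, every $W_{ij}'$ vanishes.
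\end{theorem}

\begin{proof}
(a) Taking $\chi=e^{tx_j}$ in Eq.~\eqref{eq:stat} gives $\av{f_{jj}+m_j}_t=-D_jt$. This is the Laplace transform of $D_jp_j'=(f_{jj}+m_j)p_j$. Therefore
\begin{equation}
\label{eq:score}
D_js_j=f_{jj}+m_j,\qquad\av{s_j}_t=-t .
\end{equation}
Taking $\chi=e^{\lambda\cdot x}$ and using Eq.~\eqref{eq:score}, we find, for any $N$,
\begin{equation}
\label{eq:level0}
\sum_j\sum_{i\ne j}\lambda_i\av{f_{ij}+m_j}_{\lambda_j}+\Lambda\Big\langle m-\sum_jm_j\Big\rangle_\lambda=0 .
\end{equation}
By Lemma~\ref{lem:fe}(b), each $\av{f_{ij}+m_j}_t$ is a polynomial. It vanishes at $t=0$, and it grows at most linearly by Lemma~\ref{lem:reg}(b). So it equals $-\omega_{ij}t$ for some constant, which means $f_{ij}+m_j=\omega_{ij}s_j$. Choosing $\lambda=e_i-e_j$ gives $\omega_{ij}=-\omega_{ji}$. The double sum in Eq.~\eqref{eq:level0} then vanishes for all $\lambda$, and so $m=\sum_jm_j$.

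(b) Lemma~\ref{lem:reg}(a) and Eq.~\eqref{eq:stat} still hold. The latter shows that $\Lambda\av{m}_\lambda$ is a sum of functions of two variables. By Lemma~\ref{lem:fe}(c), $m$ is additive. As above, the one-particle equations show that each $p_j$ is absolutely continuous.

In the rescaled coordinates, the force of the pair $(i,j)$ has the form $a\phi(x_i,x_j)$. Here $a\ne0$ is a constant vector in the plane of the pair, and $\phi$ is a bounded Lipschitz function that vanishes outside a strip parallel to neither axis. The Fokker--Planck equation of the pair, divided by $p_ip_j$, reads
\[
-\frac{a\cdot\nabla(\phi\,p_ip_j)}{p_ip_j}=s_ih_j+h_is_j+g_i+g_j
\]
almost everywhere, for certain functions $h_k,g_k$ of $x_k$ alone.

The left side vanishes when $x_j$ lies in a bounded interval and $x_i$ is large enough. The function $s_i$ is not constant on any half-line, because $p_i$ is positive almost everywhere and sub-Gaussian. Using two large values of $x_i$ with different $s_i$, we see that $h_j$ and $g_j$ are affine functions of $s_j$. This holds on every bounded interval, hence on the whole line. The same is true with $i$ and $j$ exchanged.

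The right side is thus a linear combination of $1$, $s_i$, $s_j$, and $s_is_j$. It vanishes on a rectangle on which neither $s_i$ nor $s_j$ is constant, so it vanishes identically. Then $\phi\,p_ip_j$ is integrable and constant along $a$, which forces $\phi=0$.
\end{proof}

Equation~\eqref{eq:force} is already restrictive. Consider a rate network with $f_{jj}=-k_jx_j$, $k_j>0$, and $f_{ij}=J_{ij}\varphi(x_j)$, where $\varphi$ is not affine. Up to constants, the functions $J_{ij}\varphi/\gamma_i+k_jx_j/\gamma_j$ with $i\ne j$ are all multiples of $s_j$. So $J_{ij}/\gamma_i$ cannot depend on $i$. One unit that acts on some of the others, but not on all, prevents masking by every bath in our class.

\section{Total destructive interference in baths with exponential memory}
\noindent The second identity in Eq.~\eqref{eq:stat} gives access to the conditional variance $w(x)=\av{(\eta-m)^2|x}$. Let $\mathcal C$ be the set of particles for which $m_j$ is not affine.

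\subsection{The conditional variance of the bath}

\begin{lemma}
\label{lem:var}
Consider a masked network with $N\ge3$, $\gamma=\one$, and exponential memory. Then every $s_j$ and $m_j$ is Lipschitz. For $j\in\mathcal C$, the entries $\omega_{ij}$ with $i\ne j$ have a common value $b_j$. Put $b_j=0$ for $j\notin\mathcal C$, and put $d_j=D_j-b_j$. There are constants $c_j$ such that $z_j=d_jm_j'-c_j$ satisfies
\begin{equation}
\label{eq:var}
w=\sum_jb_jm_j'+\mathrm{const},\qquad M\nabla m-w\one=(z_1,\dots,z_N),\qquad(z_jp_j)'=\beta m_jp_j .
\end{equation}
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:force}, $\mathcal Le^{\lambda\cdot x}=[\lambda\cdot M(s+\lambda)+\Lambda(\eta-m)]e^{\lambda\cdot x}$. Put $B_j(t)=-\av{m_j(s_j+t)}_t$. Since $\av{s_j+t}_t=0$, Eq.~\eqref{eq:stat} becomes
\begin{equation}
\label{eq:level1}
\sum_j\big[(M^T\lambda)_jB_j(\lambda_j)+\beta\av{m_j}_{\lambda_j}\big]=\Lambda\av{w}_\lambda .
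\end{equation}
On $\Lambda=0$ we have $(M^T\lambda)_j=\sum_{i\ne j}(\omega_{ij}-D_j)\lambda_i$. By Lemma~\ref{lem:fe}(b), for distinct $i,j,l$ the two functions
\begin{equation}
\label{eq:polys}
\beta\av{m_j}_t+(D_j-\omega_{ij})\,tB_j(t),\qquad(\omega_{lj}-\omega_{ij})B_j(t)
\end{equation}
are polynomials.

We first prove the Lipschitz property. If $\omega_{ij}\ne D_j$ for some $i\ne j$, then $s_j=(f_{jj}-f_{ij})/(D_j-\omega_{ij})$ is Lipschitz. Otherwise $\av{m_j}_t$ is a polynomial of linear growth that vanishes at zero, so $m_j=as_j$ for a constant $a$. In that case $f_{ij}=(D_j-a)s_j$ for all $i$, including $i=j$. By Eq.~\eqref{eq:conf} the force must depend on $x_j$, so $a\ne D_j$ and $s_j$ is again Lipschitz. By Eq.~\eqref{eq:score}, so is $m_j$.

Integration by parts now gives $B_j(t)=\av{m_j'}_t$, which is bounded. For $j\in\mathcal C$ it is not constant, so it is not a polynomial, and $\omega_{lj}=\omega_{ij}$. The first function in Eq.~\eqref{eq:polys} has linear growth and vanishes at zero, so it is a multiple of $t$. Since $B_j$ is constant for $j\notin\mathcal C$, we obtain $\beta\av{m_j}_t+t\av{z_j}_t=0$ for every $j$, with a suitable $c_j$. This is the last relation in Eq.~\eqref{eq:var}.

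Equation~\eqref{eq:level1} now says that $\lambda\cdot\av{M\nabla m-z}_\lambda=\Lambda\av{w}_\lambda$. The vector $M\nabla m-z-\one\sum_jb_jm_j'$ is constant. It is orthogonal to the hyperplane $\Lambda=0$, so it is a multiple of $\one$. The first two relations follow.
\end{proof}

We will fix integration constants by looking at the tail of one marginal. Drop the index $j$, and put $R(x)=\int_x^\infty p(u)\,du/p(x)$.

\begin{lemma}
\label{lem:tail}
In the setting of Lemma~\ref{lem:var}, there are intervals $\mathcal I_t$, with length proportional to $t>0$, on which $s\le-t/2$ and $R\le2/t$. If $y$ has polynomial growth and $(yp)'/p$ is bounded, then $y\to0$ uniformly on $\mathcal I_t$ as $t\to\infty$. If in addition $y=h'-a$, with $h$ bounded and $a$ constant, then $a=0$.
\end{lemma}

\begin{proof}
Let $L$ be the Lipschitz constant of $s$. Then $\int_{x-1}^{x+1}p\ge2e^{-L/2}p(x)$, so $p$ decays faster than any exponential. Let $x_t$ maximize $p(x)e^{tx}$. Then $s(x_t)=-t$, and $p(x_t+u)\le p(x_t)e^{-tu}$ for $u\ge0$. On $\mathcal I_t=[x_t-t/(2L),x_t]$ we have $s\le-t/2$. Hence $p(x+u)\le p(x)e^{-tu/2}$ for $x\in\mathcal I_t$ and $u\ge0$, which bounds $R$. Integrating $(yp)'$ from $x$ to infinity gives $|y|\le CR$. Finally, the mean of $h'$ over $\mathcal I_t$ is $O(1/t)$.
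\end{proof}

\subsection{Bounded baths}

\begin{theorem}
\label{thm:bounded}
If $N\ge3$ and the bath is bounded and has exponential memory, then $I>0$.
\end{theorem}

\begin{proof}
Suppose that the network is masked. Each $m_j$ is bounded, so $m_j=z_j=0$ for $j\notin\mathcal C$. For $j\in\mathcal C$, Lemma~\ref{lem:tail} applied to $z_j$ gives $c_j=0$. Thus $d_j(m_j'p_j)'=\beta m_jp_j$. Multiplying by $m_j$ and integrating shows that $d_j<0$, and so $b_j>0$. Two distinct elements $i,j$ of $\mathcal C$ would have $b_i=-b_j$, so $\mathcal C$ has at most one element.

Now read the second relation in Eq.~\eqref{eq:var} at a particle outside $\mathcal C$. If $\mathcal C$ is empty, it gives $w=0$. Since $m=0$ as well, this contradicts $\sigma^2>0$.

If $\mathcal C=\{j\}$, it gives $b_jm_j'=w\ge0$. Then $m_j$ is nondecreasing, nonconstant, and has mean zero, so it exceeds a positive constant for large $x_j$. There
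\[
m_j'(x)=\frac{\beta}{|d_j|\,p_j(x)}\int_x^\infty m_jp_j\ \ge\ C^{-1}R(x).
\]
Because $s_j$ grows at most linearly, $R(x)$ is at least a positive multiple of $1/x$. So $m_j$ is unbounded, a contradiction.
\end{proof}

\section{Total destructive interference in an Ornstein--Uhlenbeck bath}
\noindent For the OU bath, masked networks exist, and we can list all of them.

\begin{theorem}
\label{thm:main}
Let $N\ge3$, and let the bath be OU. The network \eqref{eq:model}--\eqref{eq:conf} is masked if and only if there are positive densities $p_j$ with Lipschitz $s_j=p_j'/p_j$, means $\bar x_j$, and variances $v_j$, together with an antisymmetric matrix $\omega$, a vector $\mu$, and a number $w>0$, such that $p_j$ is Gaussian whenever $\mu_j\ne0$, and
\begin{gather}
F(x)=(D+\omega)\,s(x)-\gamma\;\mu\cdot(x-\bar x),\label{eq:class1}\\
(D+\omega+\beta V)\mu=w\gamma,\qquad w+\mu\cdot V\mu=\sigma^2,\label{eq:class2}
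\end{gather}
where $V=\mathrm{diag}(v_j)$. The steady state is then
\begin{equation}
\label{eq:P}
P(x,\eta)=\frac{1}{\sqrt{2\pi w}}\exp\Big[-\frac{(\eta-\mu\cdot(x-\bar x))^2}{2w}\Big]\prod_jp_j(x_j).
\end{equation}
These conditions are also sufficient for $N=2$.
\end{theorem}

The statement is covariant under $x\to\Gamma^{-1}x$. The vectors $s$ and $\mu$ are multiplied by $\Gamma$, and the matrices $D$, $\omega$, $V$ are multiplied by $\Gamma^{-1}$ on both sides. We may therefore keep $\gamma=\one$ and $\bar x=0$. The proof takes the next three subsections, and its main step is to show that $\mathcal C$ is empty.

\subsection{Higher cumulants of the bath}
\noindent Assume that the network is masked. Let $\Psi(x,\theta)=\int d\eta\,e^{\theta\eta}P=\rho e^K$, so that $K$ generates the conditional cumulants $\kappa_1=m$, $\kappa_2=w$, and so on. The Fokker--Planck equation is equivalent to
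\[
\nabla\cdot(D\nabla\Psi-F\Psi-\one\,\partial_\theta\Psi)=\beta\theta\,\partial_\theta\Psi-\beta\sigma^2\theta^2\Psi
\]
in the sense of distributions. We insert Eq.~\eqref{eq:force}, add the vanishing term $\nabla\cdot(\omega\nabla\Psi)$, and multiply by $e^{-K}$. The result is
\begin{equation}
\label{eq:K}
\nabla\cdot(\rho Z)=\rho\,\big[\beta\theta\,\partial_\theta K-\beta\sigma^2\theta^2-Z\cdot\nabla K\big],\qquad Z=M\nabla K-\one(\partial_\theta K-m).
\end{equation}
Its $n$th derivative at $\theta=0$ reads $\nabla\cdot(\rho Z_n)=\rho Q_n$, where $Z_n=M\nabla\kappa_n-\one\kappa_{n+1}$ and
\[
Q_2=2\beta(\kappa_2-\sigma^2)-2Z_1\cdot\nabla\kappa_1,\qquad Q_3=3\beta\kappa_3-3Z_1\cdot\nabla\kappa_2-3Z_2\cdot\nabla\kappa_1 .
\]
By Lemma~\ref{lem:var}, $Z_1=z$. We claim that there are constants $a_2,a_3$ such that
\begin{equation}
\label{eq:rec}
\kappa_{n+1}=\sum_jb_j\partial_j\kappa_n+a_n,\qquad(Z_n)_j=d_j\partial_j\kappa_n-a_n,\qquad n=2,3 .
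\end{equation}

Suppose that $Q_n$ and $\kappa_n$ are additive, and that $\kappa_n$ depends only on the coordinates in $\mathcal C$. This holds for $n=2$ by Lemma~\ref{lem:var}. Put $\tilde\kappa=\kappa_{n+1}-\sum_jb_j\partial_j\kappa_n$. Then $(Z_n)_j=d_j\partial_j\kappa_n-\tilde\kappa$. We test the equation for $Z_n$ against $e^{\lambda\cdot x}$, as Lemma~\ref{lem:reg}(c) allows, and find that $\Lambda\av{\tilde\kappa}_\lambda$ is additive in $\lambda$. By Lemma~\ref{lem:fe}(a), $\tilde\kappa$ is constant. This proves Eq.~\eqref{eq:rec} for $n=2$. It also gives the hypotheses for $n=3$, and the claim follows.

\subsection{Linearity of the conditional mean}
\noindent Suppose that some $j$ belongs to $\mathcal C$. We drop the index $j$, write $z=d\,m'-c$, and denote the $j$th components of $Z_2$ and $Z_3$ by $y_2$ and $y_3$. Integrating out the other coordinates gives three ordinary differential equations,
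\begin{align}
z'+sz&=\beta m,\label{eq:o1}\\
y_2'+sy_2&=2(\beta b-z)m'+C_2,\label{eq:o2}\\
y_3'+sy_3&=3(\beta b-z)(bm')'-3y_2m'+C_3,\label{eq:o3}
\end{align}
with constants $C_2,C_3$. The right side of Eq.~\eqref{eq:o2} is bounded, and $y_2=d\,(bm')'-a_2$. By Lemma~\ref{lem:tail}, $a_2=0$, and $y_2\to0$ on the intervals $\mathcal I_t$. We now reach a contradiction in each of three cases.

\emph{Case $b=0$.} Then $y_2=0$ and $d=D_j$, so $(D_jm'-c)m'$ is constant by Eq.~\eqref{eq:o2}. Since $m'$ is continuous, it is constant, contrary to $j\in\mathcal C$.

\emph{Case $d=0$.} Then $y_2=0$, $z=-c$, and $b=D_j$. Since $m'$ is not constant, Eq.~\eqref{eq:o2} forces $z=\beta D_j$. Equation~\eqref{eq:o1} gives $m=D_js$. By Eq.~\eqref{eq:force}, $F$ then does not depend on $x_j$, contrary to Eq.~\eqref{eq:conf}.

\emph{Case $bd\ne0$.} Now $z$ is $C^2$, because $\kappa_3$ is $C^1$. We have $y_2=bz'$ and $y_3=b^2z''-a_3$. With $q(z)=(\beta b-z)(z+c)/d$, Eqs.~\eqref{eq:o2} and \eqref{eq:o3} become
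\begin{align}
b(z''+sz')&=2q(z)+C_2,\label{eq:o2b}\\
b^2(z'''+sz'')-a_3s&=3b\,q'(z)z'+C_3 .\nonumber
\end{align}
Subtracting $b$ times the derivative of the first equation from the second gives, almost everywhere,
\[
bz'\,[\,bs'+q'(z)\,]=-a_3s-C_3 .
\]
The bracket is bounded. On $\mathcal I_t$ we have $bz'\to0$ and $s\to-\infty$. Therefore $a_3=C_3=0$.

The function $z'$ is not identically zero. By the derivative of Eq.~\eqref{eq:o2b}, it solves a homogeneous linear second-order equation with locally bounded coefficients, so its zeros are isolated. It follows that
\begin{equation}
\label{eq:sprime}
bs'=-q'(z)=(2z+c-\beta b)/d .
\end{equation}
Next, differentiate Eq.~\eqref{eq:o1}, multiply by $b$, and insert Eqs.~\eqref{eq:o2b} and \eqref{eq:sprime}:
\[
2q(z)-zq'(z)+C_2=\beta b\,(z+c)/d .
\]
The left side is affine in $z$, with slope $(\beta b-c)/d$. Since $z$ is not constant, $c=0$.

Put $\nu=\beta/d$. Equation~\eqref{eq:sprime} integrates to $2m=b(s+\nu x)$, because $m$, $s$, and $x$ all have mean zero. Equation~\eqref{eq:o1} then reduces to
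\[
(s'p)'=\nu^2xp .
\]
Let $J=\av{s^2}=-\av{s'}$ and $v=\av{x^2}$. Testing against $x$ gives $J=\nu^2v$, and testing against $s$ gives $\av{s'^2}=\nu^2$. Since $\av{xs}=-1$, we have the Cram\'er--Rao inequality $Jv\ge1$. Hence
\[
\av{s'^2}=J/v\le J^2=\av{s'}^2 .
\]
So $s'$ is constant and $m$ is affine, again contrary to $j\in\mathcal C$.

\subsection{The masked networks}
\noindent We have shown that $m=\mu\cdot x$ for a vector $\mu$. By Eq.~\eqref{eq:var}, both $w$ and $z=M\mu-w\one$ are constant, and $z_js_j=\beta\mu_jx_j$. Testing against $x_j$ gives $z_j=-\beta\mu_jv_j$, which is the first relation in Eq.~\eqref{eq:class2}. If $\mu_j\ne0$, it also gives $s_j=-x_j/v_j$, so $p_j$ is Gaussian. The second relation is the law of total variance, and $w>0$ because $P$ is a density. Finally, Eq.~\eqref{eq:force} becomes Eq.~\eqref{eq:class1}.

Conversely, assume the conditions of the theorem, for any $N$, and define $P$ by Eq.~\eqref{eq:P}. Then $K=\theta\mu\cdot x+w\theta^2/2$ and $Z=-\beta\theta V\mu$. Both sides of Eq.~\eqref{eq:K} equal $\beta\theta(\mu\cdot x)\rho$. So $P$ solves the Fokker--Planck equation, and by uniqueness it is the steady state. Its $x$-marginal is a product. This proves Theorem~\ref{thm:main}. \qed

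\subsection{Linear masking and shielding}
\noindent A particle with $\mu_j\ne0$ is Gaussian and acts linearly on itself and on all others. A particle with $\mu_j=0$ is \emph{shielded}. By Eq.~\eqref{eq:P}, it is independent at equal times of the bath and the other particles taken together, although $\gamma_j\ne0$. Equation~\eqref{eq:class2} then requires $(\omega\mu)_j=w\gamma_j$. The stationary probability current of the particles is $\rho\,\omega s$, so shielding needs a nonzero current.

\begin{corollary}
\label{cor}
In a masked network with $N\ge3$ and an OU bath, $F$ is affine and $P$ is Gaussian if any one of the following holds: all traps are harmonic, all couplings are affine, or the stationary current of the particles vanishes. The last condition holds when the model is invariant under permutations of the particles.
\end{corollary}

\begin{proof}
Only shielded particles need to be considered. For such a particle, $f_{jj}=D_js_j$ and $f_{ij}=\omega_{ij}s_j$ up to constants, and $\omega_{ij}\ne0$ for some $i$. Either of the first two conditions makes $s_j$ affine. The third means $\omega=0$, which excludes shielding. In a permutation-invariant model $\omega$ is both permutation invariant and antisymmetric, so it vanishes.
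\end{proof}

The known linear solution is a special case. Take two identical Gaussian particles with $D_j=1$ and $\omega=0$. Equation~\eqref{eq:class1} gives $F_1=-x_1+gx_2$ when $\gamma\mu_j=-g$ and $v_j=1/(1+g)$. Equation~\eqref{eq:class2} then gives $1/\beta=-g/[D_\gamma+g(1-g+D_\gamma)]$, with $D_\gamma=\gamma^2\sigma^2$. This is the curve found in Ref.~\cite{nb24}.

The shielded family contains nonlinear networks of every size. Take $D_j=\gamma_j=\beta=1$, $\sigma^2=3$, and the double well with $U'(x)=x-3\tanh x$. Let
\begin{equation}
F_1=-2x_1+2\sum_{j\ge2}U'(x_j),\qquad F_j=-U'(x_j)-3x_1\quad(j\ge2).
\end{equation}
This force is confining with $G=\mathrm{diag}(3,2,\dots,2)$. Theorem~\ref{thm:main} applies with $\mu=e_1$, $v_1=1$, $w=2$, and $\omega_{j1}=-\omega_{1j}=2$ for $j\ge2$, the other entries of $\omega$ being zero. Hence
\[
P\propto\exp\Big[-\frac{x_1^2}{2}-\sum_{j\ge2}U(x_j)-\frac{(\eta-x_1)^2}{4}\Big].
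\]
One linear particle thus keeps any number of bistable particles independent and in their thermal Boltzmann law, while the active bath pushes all of them.

\section{Total destructive interference between two particles}
\noindent For $N=2$ the hyperplane $\Lambda=0$ is a line, and Lemma~\ref{lem:fe} is not available. Other arguments cover the models of Ref.~\cite{nb24}. We call a pair \emph{mirror-symmetric} if the particles have the same harmonic trap, diffusivity, and bath coupling, and $f_{21}(x)=-f_{12}(-x)$. This includes identical particles with any odd activation function. We call it \emph{hierarchical} if $f_{12}=0$.

\begin{theorem}
\label{thm:two}
Let $N=2$, let the bath be OU, and let $f_{jj}=-k_jx_j$ with $k_j>0$. If the pair is masked, and is either mirror-symmetric or hierarchical, then both couplings are affine. If both couplings are bounded, the pair is not masked.
\end{theorem}

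\begin{proof}
\emph{Mirror-symmetric pairs.} At $\lambda=(t,-t)$, Eq.~\eqref{eq:level0} gives $\av{f_{21}+m_1}_t=\av{f_{12}+m_2}_{-t}$. The steady state is invariant under $(x_1,x_2,\eta)\to(-x_2,-x_1,-\eta)$, so the two sides are also opposite. Both therefore vanish. It follows that $m_1=-f_{21}$ and $m_2=-f_{12}$ are Lipschitz, that $m=m_1+m_2$, and that Eq.~\eqref{eq:force} holds with $\omega=0$.

Write $k$ and $D$ for the common stiffness and diffusivity, so that $m_j=kx_j+Ds_j$. The following quantities are the same for both particles:
\[
v=\av{x_j^2},\qquad J=\av{s_j^2},\qquad\mu=\av{m_j'}=k-DJ,\qquad u=\av{x_j\eta}=kv-D .
\]
Let $\zeta=\eta-m$ and $\bar w=\av{\zeta^2}>0$. Equation~\eqref{eq:stat} with $\chi=x_j$ gives $\bar w=D\mu+\beta u$. Moreover, $\sigma^2=\bar w+2\av{m_j^2}$.

The drift of $(x,\eta)$ has constant divergence $-2k-\beta$. Testing the Fokker--Planck equation against $\log P$, as Lemma~\ref{lem:reg}(c) allows, therefore fixes the total Fisher information:
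\[
D\sum_j\av{(\partial_j\log P)^2}+\beta\sigma^2\av{(\partial_\eta\log P)^2}=2k+\beta .
\]
Integration by parts gives $\av{s_j\,\partial_j\log P}=J$, $\av{\zeta\,\partial_j\log P}=\mu$, and $\av{\zeta\,\partial_\eta\log P}=-1$. Since $\av{s_j\zeta}=0$, Bessel's inequality yields
\[
2k+\beta\ \ge\ 2DJ+\frac{2D\mu^2+\beta\sigma^2}{\bar w}.
\]
With the relations above, this reduces to $\av{m_j^2}\le\mu u$. A direct computation gives
\[
\av{m_j^2}-\mu u=kD\,(Jv-1).
\]
Hence $Jv\le1$, so equality holds in the Cram\'er--Rao inequality. Thus $s_j=-x_j/v$, and the couplings are affine.

\emph{Hierarchical pairs.} Here $x_1$ is a Gaussian process with strictly positive normalized autocorrelation $r(t)$. We have $x_2(0)=\int_0^\infty e^{-k_2t}f_{21}(x_1(-t))\,dt+Y$, where $Y$ is jointly Gaussian with $x_1$. Let $H_n$ be the Hermite polynomials of the law of $x_1$. For $n\ge2$, Mehler's formula gives
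\[
\av{H_n(x_1)\,x_2}=\av{H_n(x_1)f_{21}(x_1)}\int_0^\infty e^{-k_2t}r(t)^n\,dt .
\]
Independence makes the left side vanish. So $f_{21}$ has no Hermite component of degree two or more.

\emph{Bounded couplings.} In this case $x$ differs by a bounded vector from the Gaussian solution without couplings. Let $\Sigma$ be the covariance of that solution. It has $\Sigma_{12}\ne0$, because the bath autocorrelation is positive. Then $t^{-2}\log\av{e^{t\lambda\cdot x}}\to\lambda\cdot\Sigma\lambda/2$ as $t\to\infty$. The limit is not additive in $\lambda$, so the particles are not independent.
\end{proof}

For the $\tanh$ model of Ref.~\cite{nb24}, the mutual information is thus strictly positive for every coupling $g$, every finite positive correlation time, and every $D_\gamma>0$. The band seen in the simulations is a valley of small positive information. For the hierarchical model, the absence of a zero observed there extends to all parameters and to every non-affine Lipschitz coupling.

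\section{Discussions}
\noindent We asked when a shared environment can make interacting particles exactly independent. For confining additive Lipschitz networks of at least three particles in an OU bath, the answer is Eqs.~\eqref{eq:class1}--\eqref{eq:P}. The cancellation always takes place among Gaussian particles that act linearly. Nonlinear particles can be present only if a stationary current shields them from the bath. With harmonic traps, no tuning of the couplings, of their shapes, or of the bath parameters can hide a nonlinearity. For these networks, the absence of complete independence is a theorem and does not need a genericity assumption.

The result also separates models of active noise that are often exchanged for one another. Telegraph, run-and-tumble, active Brownian, and OU forcing can share the same autocorrelation. They then produce the same covariances in a linear network. Yet for $N\ge3$ only the last of them can make the information vanish, so the distinction cannot be seen in second moments.

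Several cases remain open. We have not classified two particles with arbitrary asymmetric couplings or nonlinear traps. Beyond additive forces, we have treated only finite-range potentials with $N\ge5$. For a bath with several components, the Fokker--Planck equation no longer determines each conditional cumulant from the previous ones, and another argument will be needed. Finally, our theorems decide whether the information vanishes, but they do not bound it from below. An estimate of $I$ in terms of the distance from the family of Theorem~\ref{thm:main} would tell how many snapshots are needed to detect a nearly masked interaction.

\end{document}
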